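# The Minimax Rate of Federated Stochastic Bilevel Optimization with Fully First-Order Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated algorithms for stochastic bilevel optimization take many local steps between communication rounds, but how much these steps can save has remained unclear. We determine, up to logarithmic factors, the smallest hypergradient norm that a randomized algorithm can guarantee with $N$ devices, $R$ rounds, $K$ bounded-variance stochastic gradients per device and round, and heterogeneity $\delta$. The result covers every order $p$ of smoothness, and it also covers single-level nonconvex federated optimization. Unless one device can solve the problem alone, local steps have exactly one effect. They replace the gradient Lipschitz constant in the round complexity by $\max\{\delta,K^{-1/2}\}^{(p-1)/(p+1)}$, where the exponent becomes $(p-1)/p$ for single-level problems. Under standard smoothness they therefore gain nothing over minibatching, while with one more derivative they gain a polynomial factor. In that case, linear speedup on $N$ identical devices takes $\tilde\Theta(N^{1/11}\epsilon^{-3/2})$ rounds for bilevel problems and $\tilde\Theta(N^{1/7}\epsilon^{-3/2})$ rounds for single-level problems, whereas every minibatch method needs $\tilde\Omega(\epsilon^{-7/4})$.

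## 1 Introduction

We study the federated stochastic bilevel optimization (FedSBO) problem

$$
\min_{x}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\tag{1}
$$

where $f=\frac1N\sum_{n=1}^N f^{(n)}$ and $g=\frac1N\sum_{n=1}^N g^{(n)}$. Device $n$ can draw stochastic gradients of $f^{(n)}$ and $g^{(n)}$. The upper level may be nonconvex, the lower level is strongly convex in $y$, and the goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$. We write $k=2$ for this problem. We write $k=1$ for the case without $y$ and $g$, which is ordinary nonconvex federated learning.

Problem (1) models hyperparameter tuning and representation learning on distributed data. Most algorithms for it use Hessians of $g$. Zhang et al. [1] showed that gradients suffice for linear speedup. Their method uses local steps and needs $O(\epsilon^{-5}/N)$ iterations and $O(\epsilon^{-4})$ rounds. This leaves a basic question: what is the best that any fully first-order method can do, and what do local steps contribute to it? There are three obstacles to an answer.

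- First, the samples that one device draws in one round are usually far too noisy to estimate $\nabla\Phi$ to accuracy $\epsilon$. Useful local steps must extract some other information.
- Second, an optimal round count requires acceleration on a nonconvex function with biased gradients. The accelerated method must also keep the optimal sample count.
- Third, the usual hard instances for stochastic nonconvex optimization are too short to give the right round count under higher-order smoothness. A longer instance must remain hard when devices make many adaptive, randomized local queries.

We overcome these obstacles by identifying the quantity that governs local steps: the accuracy $\Lambda$ to which one device can measure the *curvature* of $\Phi$ in one round. Our contributions are as follows.

- We give a fully first-order algorithm in which all devices estimate the gradient together, while one device uses wide finite differences to solve proximal subproblems with parameter $\Lambda$.
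- We prove a matching lower bound for all randomized algorithms, with no limit on computation or message size.
- Together these give the minimax rate in $N,K,R,\delta$ for $k\in\{1,2\}$ and every smoothness order (Theorem 4.6). To our knowledge, this characterization is new even for single-level problems with a Lipschitz Hessian.

## 2 Related Works

### 2.1 Stochastic Bilevel Optimization

Nonasymptotic analysis of bilevel optimization goes back to Ghadimi and Wang [2], and fully first-order stochastic methods to Kwon et al. [3]. Under bounded variance, $\epsilon^{-6}$ gradients suffice [4] and are necessary [5, 6]. Smoothness of order $p$ in $y$ alone gives the tight rate $\epsilon^{-4-2/p}$ [6, 7, 8]. Our smoothness assumption is joint in $(x,y)$. We use the three-variable formulation of Dagréou et al. [9], with finite differences as in [6, 7, 10].

For single-level problems, extrapolated momentum attains $\tilde O(\epsilon^{-3-1/p})$ samples [11, 12], and our server estimator is of this type. With exact gradients, the "convex until proven guilty" method [13] needs $\tilde O(\epsilon^{-7/4})$ iterations for $p=2$ and $\tilde O(\epsilon^{-5/3})$ for $p\ge3$. Zhou's block chain shows that these exponents are optimal for deterministic methods (see the account in [14]). Our outer loop takes the use of nonconvexity certificates from [13], and a decreasing momentum schedule from Kim and Fessler [15].

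### 2.2 Federated Stochastic Bilevel Optimization

FedNest [16] and its successors use second-order oracles, which [1] removes. The limits of local steps have mainly been studied for single-level problems.

Woodworth et al. [17] found the minimax rate for smooth convex problems on identical devices. They also proved a lower bound for convex functions with a Lipschitz Hessian, without a matching algorithm. That bound contains the factor $K^{-1/4}$, which is our $\Lambda$ for $k=1$, $p=2$, $\delta=0$, and it is the closest precedent for our result.

For nonconvex problems, Glasgow et al. [18] showed that a Lipschitz Hessian improves the guarantee of local SGD. Murata and Suzuki [19] and Patel et al. [20] let one device continue from a global gradient by adding local gradient differences. We borrow this idea. Their analyses assume similar Hessians and smooth sample functions, and we assume neither.

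Our lower bound builds on the quartic chain of Carmon et al. [21], Zhou's idea of lengthening it with blocks, and the rare-disclosure oracles of [17, 22]. We route the hidden part of the objective through a scalar lower level as Pan and Yang do [6]; see also [5].

## 3 Algorithm Design

### 3.1 Problem Definition

An **$(N,K,R)$-algorithm** runs for $R$ rounds. In each round, every device makes up to $K$ consecutive calls to its own oracle. A query may depend on a shared random seed, on all answers from earlier rounds, and on the device's own answers in the current round. The output is any measurable function of the seed and all answers.

The constants $p,L,\mu$ are specified in Section 4.1. Throughout, we write

$$
q=p+k-1,\qquad \bar p=\min\{p,3\},\qquad \alpha=\frac{p}{3p+2k-1}.
$$

For $z=(x,y,v)$, define the field $G=(G_x,G_y,G_v)$ by

$$
G_x=\nabla_xf+\nabla^2_{xy}g\,v,\qquad G_y=\nabla_yg,\qquad G_v=\nabla_yf+\nabla_{yy}^2g\,v .
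$$

Let $v^*(x)$ solve $G_v(x,y^*(x),v)=0$. Then $\|v^*\|\le L/\mu$ and $G(x,y^*,v^*)=(\nabla\Phi(x),0,0)$. Given an estimate $Y$ of $G(z)$, an **inner step** is

$$
y\leftarrow y-Y_y/L,\qquad v\leftarrow\Pi(v-Y_v/L),\tag{2}
$$

where $\Pi$ projects onto the ball of radius $L/\mu$. For $k=1$, we have $z=x$ and $G=\nabla f$, and inner steps do nothing.

Let $P_0,\dots,P_p$ be the Lagrange basis polynomials for the nodes $0,\dots,p$. For a radius $\varrho\in(0,1]$, obtain $G_\varrho$ from $G$ by replacing $(\nabla^2_{xy}g\,v,\nabla^2_{yy}g\,v)$ with

$$
\varrho^{-1}\sum_{i=0}^pP_i'(0)\,\nabla g(x,y+i\varrho v).
$$

With $t=\|z'-z\|$, we approximate the increment $G(z')-G(z)$ by

$$
I_\varrho(z,z')=\sum_{i=0}^p\big[P_i(t/\varrho)-P_i(0)\big]\,G_\varrho\Big(z+i\varrho\,\frac{z'-z}{t}\Big),\qquad I_\varrho(z,z)=0 .
$$

The stochastic versions $\hat G_\varrho$ and $\hat I_\varrho$ replace each gradient by the mean of $\lceil\varrho^{-(p+2k-1)}\rceil$ fresh oracle answers.

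The **median** of a list of vectors is a member of the list that is the center of a smallest ball containing more than half of the list.

### 3.2 Our Algorithm

The inputs are an accuracy $\epsilon$ and a local radius $r\le1$. With small constants $c_0,\dots,c_3\in(0,1)$, set

$$
\lambda=r^{p-1},\quad \epsilon_1=\frac{c_0\epsilon}{\log(1/\epsilon)},\quad \epsilon_2=c_2\epsilon_1,\quad h=\epsilon_2^{1/p},\quad \beta=h^{p-1},
$$

$$
M=\lceil c_1/\lambda\rceil,\qquad \Gamma=\lceil10\log(N/\epsilon)\rceil,\qquad \bar s=\Big\lfloor c_3\sqrt{\lambda\epsilon_1^{1/\bar p}/\epsilon}\Big\rfloor .
$$

If $\bar s<10$, which is always the case for $p=1$, reset $\bar s=1$. Put $D=25\bar s^2\epsilon/\lambda$. The algorithm uses four subroutines.

**Sync.** The server keeps a point $z$, initially $0$, and estimates $Y^1,\dots,Y^\Gamma$ of $G(z)$, whose median is $Y$. Each $Y^i$ starts as the mean of $\lceil1/\beta\rceil$ copies of $\hat G_h(0)$. To *move* to a new point, the server cuts the segment into the fewest (but at least one) equal *pieces* of length at most $\epsilon_2$. For each piece $[z,z']$, and independently for each $i$, it sets

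$$
Y^i\leftarrow(1-\beta)\big(Y^i+\hat I_h(z,z')\big)+\beta\,\hat G_h(z').\tag{3}
$$

All queries of a move are known in advance, and each is sent to an independent, uniformly random device. $\mathsf{Sync}(x')$ moves to $(x',y,v)$, makes $\lceil\log^2(1/\epsilon)\rceil$ further moves given by (2), and returns $Y_x$.

**Walk.** $\mathsf{Walk}(\psi,a,\tau)$ runs normalized gradient descent from $a$ with step length $\eta=c_2\tau$. Here $\psi$ is either $\Phi$ or $\Phi+\frac\lambda2\|\cdot-u\|^2$ for a known $u$. The walk stops as *settled* when its estimate of $\nabla\psi$ has norm at most $7\tau/8$. Otherwise it stops as *exhausted* after $\lceil10/(c_2\lambda)\rceil$ steps.

The walk calls $\mathsf{Sync}$ at its start and after every $M$ steps. In between, device 1 works alone, starting from a copy of the server's $z$ and $Y$:

- It accompanies each step in $x$ with one inner step.
- It keeps $\Gamma$ independent sums of the increments $\hat I_r(z,z')$ along its path, using only its own oracle.
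- It estimates $G$ by the server's $Y$ plus the median of these sums, and it estimates $\nabla\Phi$ by the $x$-component.

The algorithm aborts if a local step in $z$ is longer than $C_1\eta$, with $C_1$ from Lemma A.4.

**Diff.** Simpson's rule estimates $\Phi(b)-\Phi(a)$ by

$$
\mathsf{Diff}(a,b)=\tfrac16\big\langle\mathsf{Sync}(a)+4\,\mathsf{Sync}(\tfrac{a+b}2)+\mathsf{Sync}(b),\ b-a\big\rangle .
$$

**Escape.** $\mathsf{Escape}(a,b)$ extends the segment $[a,b]$ by $10D$ at both ends. It returns the endpoint that $\mathsf{Diff}$ judges to have the smaller value.

---

**Algorithm 1.** Set $x=0$ and repeat the following *epoch*.

1. Set $x\leftarrow\mathsf{Walk}(\Phi,x,\bar s\epsilon)$. If the walk is exhausted, start the next epoch. Otherwise, if $\bar s=1$, return $x$.
2. Set $x_{\bar s+1}=x$, $w_{\bar s+1}=0$ and $\phi_{\bar s+1}=0$. For $s=\bar s,\bar s-1,\dots,9$:
   - **(a)** Let $u_s=x_{s+1}+\frac{s-1}{s+2}w_{s+1}$ and $\psi_s=\Phi+\frac\lambda2\|\cdot-u_s\|^2$. Starting at $x_{s+1}$, run consecutive walks on $\psi_s$ with $\tau=2s\epsilon,\ s\epsilon,\ s\epsilon/2,\dots$, as long as $\tau\ge\epsilon_1$. If a walk from $a$ to $b$ is exhausted, set $x\leftarrow\mathsf{Escape}(a,b)$ and start the next epoch. Otherwise call the last endpoint $x_s$.
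   - **(b)** Set $w_s=x_s-x_{s+1}$, $m_s=\lambda(u_s-x_s)$ and $\phi_s=\phi_{s+1}+\mathsf{Diff}(x_{s+1},x_s)$.
   - **(c)** Let $\ell_{ij}$ be the length of the polygonal path of iterates between $x_i$ and $x_j$. If $\phi_j-\phi_i-\langle m_i,x_j-x_i\rangle<-4\epsilon_1\ell_{ij}$ for some $s\le i\le\bar s$ and $s\le j\le\bar s+1$, set $x\leftarrow\mathsf{Escape}(x_i,x_j)$ and start the next epoch.
   - **(d)** If $\|w_s\|>s\epsilon/\lambda$, set $x\leftarrow x_s$ and start the next epoch.
3. Return $x_9$.

---

## 4 Convergence Analysis

### 4.1 Assumption

Fix an integer $p\ge1$ and constants $L\ge2$, $0<\mu\le1/2$, $\sigma>0$ and $\Delta>0$. Derivatives are measured in operator norm. Conditions on $y$ and $g$ are void for $k=1$.

**Assumption 4.1.** The derivatives of each $f^{(n)}$ of orders $1,\dots,p$ are $L$-Lipschitz, and $\|\nabla_yf^{(n)}\|\le L$.

**Assumption 4.2.** The derivatives of each $g^{(n)}$ of orders $1,\dots,p+1$ are $L$-Lipschitz, and $g^{(n)}$ is $\mu$-strongly convex in $y$.

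**Assumption 4.3.** $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|\le L$.

**Assumption 4.4.** A call on device $n$ uses a fresh sample. It returns an unbiased estimate of $(\nabla f^{(n)},\nabla g^{(n)})$ at the query point, with variance at most $\sigma^2$.

**Assumption 4.5.** For every $n$, $\|\nabla f^{(n)}-\nabla f\|\le\delta$ and $\|\nabla g^{(n)}-\nabla g\|\le\delta$ everywhere.

The case $p=1$ is the standard smoothness class. Constants $c,C$ depend only on $p,L,\mu,\sigma,\Delta$ and may change from line to line. Tildes hide powers of logarithms of $N,K,R$ and $1/\epsilon$. No bound depends on the dimension.

Let $\epsilon^*(N,K,R,\delta)$ be the infimum of those $\epsilon$ for which, in every dimension, some $(N,K,R)$-algorithm achieves $\|\nabla\Phi(\hat x)\|\le\epsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 4.1–4.5.

### 4.2 Convergence Rate

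Define

$$
\zeta=\max\{\delta,K^{-1/2}\},\qquad\Lambda=\zeta^{(p-1)/q},\qquad
\mathcal R(\lambda,\epsilon)=\min\Big\{\frac{\lambda}{\epsilon^2},\ \frac{\sqrt\lambda}{\epsilon^{(3\bar p+1)/(2\bar p)}}\Big\}.
$$

The function $\mathcal R(\lambda,\epsilon)$ is the iteration complexity of exact first-order methods on functions with a $\lambda$-Lipschitz gradient.

**Theorem 4.6 (minimax rate).** For $k\in\{1,2\}$, $p\ge1$, and all $N\ge2$, $K,R\ge1$ and $\delta\in[0,1]$,

$$
\epsilon^*(N,K,R,\delta)=\tilde\Theta\left(\frac1{(NKR)^{\alpha}}+\min\left\{\delta^{p/q}+\frac1{(KR)^{\alpha}},\ \Big(\frac\Lambda R\Big)^{1/2},\ \Big(\frac\Lambda{R^2}\Big)^{\frac{\bar p}{3\bar p+1}}\right\}\right).
$$

The first term is the cost of sampling, and the minimum is the cost of communication. The first entry of the minimum is what one device achieves alone. The theorem follows from the next two results. All three are proved in the Appendix.

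**Theorem 4.7 (upper bound).** Suppose Assumptions 4.1–4.5 hold, $\epsilon\le c$, and $\max\{\epsilon^{1/p},\zeta^{1/q}\}\le r\le1$. With probability at least $0.9$, Algorithm 1 returns a point with $\|\nabla\Phi\|\le20\epsilon$, using $\tilde O(\epsilon^{-1/\alpha})$ oracle calls in total and

$$
\tilde O\Big(\frac{\epsilon^{-1/\alpha}}{NK}+\mathcal R(r^{p-1},\epsilon)\Big)
$$

rounds. If $\delta\le\epsilon_2^{q/p}$, the same accuracy and call count hold when device 1 answers every call.

**Theorem 4.8 (lower bound).** Let $N\ge2$, $0<\epsilon^{1/p}\le r\le1$, $\theta=r^q$ and $\mathcal R=\mathcal R(r^{p-1},\epsilon)$. Then $\epsilon^*(N,K,R,\delta)\ge c\epsilon$ in each of the following cases:

- (a) $NKR\,\theta^2\le\mathcal R/8$;
- (b) $R\,(2K\theta^2+\log N)\le\mathcal R/8$;
- (c) $\theta\le\delta$ and $R\le\mathcal R/8$.

**Remark 4.9 (optimal rounds).** If $\zeta^{p/q}\ge C\epsilon$, the optimal number of rounds is $\tilde\Theta\big(\epsilon^{-1/\alpha}/(NK)+\mathcal R(\Lambda,\epsilon)\big)$. Linear speedup means $NKR=\tilde O(\epsilon^{-1/\alpha})$. The last column below follows by substituting $K=\epsilon^{-1/\alpha}/(NR)$ into Theorem 4.6. It applies for $N$ ranging from any fixed positive power of $1/\epsilon$ up to the value at which $K=1$.

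| Problem | $p$ | Total calls | $\mathcal R(\Lambda,\epsilon)$ | Rounds for linear speedup, $\delta=0$ |
|---|---|---|---|---|
| Bilevel | 1 | $\epsilon^{-6}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Bilevel | 2 | $\epsilon^{-9/2}$ | $\zeta^{1/6}\epsilon^{-7/4}$ | $N^{1/11}\epsilon^{-3/2}$ |
| Bilevel | 3 | $\epsilon^{-4}$ | $\zeta^{1/4}\epsilon^{-5/3}$ | $N^{1/7}\epsilon^{-4/3}$ |
| Single-level | 1 | $\epsilon^{-4}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Single-level | 2 | $\epsilon^{-7/2}$ | $\zeta^{1/4}\epsilon^{-7/4}$ | $N^{1/7}\epsilon^{-3/2}$ |
| Single-level | 3 | $\epsilon^{-10/3}$ | $\zeta^{1/3}\epsilon^{-5/3}$ | $N^{1/5}\epsilon^{-4/3}$ |

**Remark 4.10 (local steps versus minibatching).** A minibatch method fixes all queries of a round in advance. On identical devices it is an $(NK,1,R)$-algorithm. By Theorem 4.8(b) with $r=1$, it needs $\tilde\Omega(\mathcal R(1,\epsilon))$ rounds. For $p\ge2$ and sufficiently many devices, local steps therefore beat every minibatch method by a power of $K$. For $p=1$ we have $\Lambda=1$, and the better of minibatching and a single device is optimal.

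**Remark 4.11 (comparison with [1]).** That paper assumes mean-square smooth samples, which we do not, so its $\epsilon^{-5}$ call count does not conflict with the first row. It also bounds heterogeneity only on average over devices. Our algorithm needs only this averaged bound when $r=1$. For $p=2$ it then improves both the calls and the rounds of [1].

### 4.3 Proof Sketch

With $K$ calls, one device sees the gradients of $f$ and $g$ up to error $\zeta$. Finite differences of radius $r$ then give the change in $G$ along a path of length $\ell$ up to error $\ell\,(r^{p-1}+\zeta r^{-k})$. The best radius is $r=\zeta^{1/q}$, which gives error $O(\Lambda\ell)$. This error shrinks with the path, so a $\Lambda$-regularized subproblem can be solved accurately in $\tilde O(1)$ rounds, unless nonconvexity is detected.

The outer loop accelerates these proximal steps. Every epoch travels $O(D)$ and either decreases $\Phi$ by $\epsilon_1D$ or finds a stationary point. The total distance is thus $\tilde O(1/\epsilon)$. The server pays for samples in proportion to distance, so acceleration costs no extra samples.

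For the lower bound, we build a chain of about $\mathcal R(r^{p-1},\epsilon)$ coordinates that must be discovered in order. Its couplings have curvature at most $r^{p-1}$ and saturate at distance $r$. The part of a gradient that discloses the next coordinate then has norm $O(r^q)$, which is small enough to hide in the noise or in the differences between devices.

## 5 Conclusions

We determined the minimax rate of fully first-order federated optimization for nonconvex bilevel and single-level problems. The rate is tight up to logarithms in the number of devices, local steps, rounds and heterogeneity. The work is theoretical and has three limits. We do not track the dependence on $L/\mu$ or $p$. The lower bound uses high dimension. Its noise has bounded variance but is neither light-tailed nor mean-square smooth, so stronger noise assumptions may allow faster rates.

## A Appendix

### A.1 Fundamental Lemmas

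This subsection assumes the hypotheses of Theorem 4.7. Every iterate satisfies $\|v\|\le L/\mu$.

**Lemma A.1.** The derivatives of $\Phi$ of orders $1,\dots,p$ are $L_\Phi$-Lipschitz, with $L_\Phi\le C$. For a suitable constant $C_0\ge1$, put

$$\mathsf d(z)=C_0\|y-y^*(x)\|+\|v-v^*(x)\|.$$

Then $\mathsf d$ is $C$-Lipschitz. If $\|Y-G(z)\|\le\varepsilon$ and $(y',v')$ is the result of (2), then

$$
\mathsf d(x,y',v')\le\Big(1-\frac\mu{2L}\Big)\mathsf d(z)+C\varepsilon,
$$

$$
\|(y',v')-(y,v)\|+\|Y_x-\nabla\Phi(x)\|\le C(\mathsf d(z)+\varepsilon).
$$

*Proof.* Differentiate $\nabla_yg(x,y^*(x))=0$ repeatedly and use $\|(\nabla^2_{yy}g)^{-1}\|\le1/\mu$. This shows that $y^*$ and its first $p$ derivatives are $C$-Lipschitz. The chain rule and $\|\nabla_yf\|\le L$ give the claim on $\Phi$ and show that $v^*$ is $C$-Lipschitz.

Strong convexity gives $\|y'-y^*\|\le(1-\mu/L)\|y-y^*\|+\varepsilon/L$. For $v$, we have

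$$
v-G_v(z)/L-v^*=(I-\nabla_{yy}^2g/L)(v-v^*)-G_v(x,y,v^*)/L ,
$$

and $\|G_v(x,y,v^*)\|\le C\|y-y^*\|$. The projection does not increase the distance to $v^*$. Taking $C_0$ large proves the first inequality. The second holds because $G$ is $C$-Lipschitz for bounded $v$ and $G(x,y^*,v^*)=(\nabla\Phi,0,0)$. ∎

**Lemma A.2.** Let $t=\|z'-z\|\le\varrho\le1$. Suppose that each call goes to a uniformly random device, or that all calls go to device 1 and $\delta\le\varrho^q$. Then:

- $\hat G_\varrho(z)$ estimates $G(z)$ with bias at most $C\varrho^p$ and variance at most $C\varrho^{p+1}$;
- $\hat I_\varrho(z,z')$ estimates $G(z')-G(z)$ with bias at most $Ct\varrho^{p-1}$ and variance at most $Ct^2\varrho^{p-1}$.

*Proof.* All points involved have $\|v\|\le L/\mu+p$. The map $\tau\mapsto\nabla g(x,y+\tau v)$ differs from its Taylor polynomial of degree $p$ by at most $C|\tau|^{p+1}$. Interpolation is exact on that polynomial, so $\|G_\varrho-G\|\le C\varrho^p$.

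Along the line from $z$ through $z'$, the field $G$ differs from its Taylor polynomial of degree $p-1$ by at most $C|\tau|^p$. Also $|P_i(t/\varrho)-P_i(0)|\le Ct/\varrho$. Hence

$$
\|I_\varrho(z,z')-G(z')+G(z)\|\le C(t/\varrho)\varrho^p+Ct^p\le Ct\varrho^{p-1}.
$$

The absolute weights of the gradients sum to at most $C\varrho^{1-k}$ in $G_\varrho$ and to at most $Ct\varrho^{-k}$ in $I_\varrho$. An answer from a random device is unbiased and has variance at most $\sigma^2+2\delta^2\le C$. An answer from device 1 has bias at most $2\delta\le2\varrho^{p+k-1}$. Multiplying by the weights, and dividing the variances by the batch size, gives the claim. ∎

**Lemma A.3.** Let $Z^i_t=\gamma Z^i_{t-1}+\xi^i_t$ and $Z^i_0=0$ for $i\le\Gamma$. Suppose that, given the past, the $\xi^i_t$ are independent over $i$, have mean zero, and have second moments at most a deterministic $b_t$. Put $V_t=\gamma^2V_{t-1}+b_t$ with $V_0=0$. For each $t$, with probability at least $1-2^{-\Gamma}$, the median of the vectors $Z_t^i+B^i$ has norm at most $3(4\sqrt{V_t}+\max_i\|B^i\|)$ for every choice of the $B^i$.

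*Proof.* For any index set $S$,

$$
\mathbb E\prod_{i\in S}\|Z^i_t\|^2\le\mathbb E\prod_{i\in S}\big(\gamma^2\|Z^i_{t-1}\|^2+b_t\big).
$$

Expanding the product and inducting on $t$ bounds this by $V_t^{|S|}$. If $|S|\ge\Gamma/2$, Markov's inequality shows that $\|Z^i_t\|>4\sqrt{V_t}$ holds for all $i\in S$ with probability at most $4^{-\Gamma}$. There are at most $2^\Gamma$ such sets.

So with the stated probability, more than half of the vectors $Z^i_t+B^i$ have norm at most $a=4\sqrt{V_t}+\max_i\|B^i\|$. The median's ball then has radius at most $2a$ and contains one of these vectors. ∎

**Lemma A.4.** There are constants $C_1,C_2$, independent of $c_0,\dots,c_3$, such that for small $c_1$ the following statements hold with probability at least $0.95$. They hold as long as at most $\epsilon^{-3}$ pieces have been processed, consecutive Sync points are $O(1)$ apart, and all walks have $\epsilon_2\le\eta\le r/C_1$.

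1. $\mathsf{Sync}(x')$ has error at most $C_2\epsilon_2$. It uses $O(\|x'-x\|/\epsilon_2+\log^2(1/\epsilon))$ pieces, where $x$ is the previous Sync point. The first Sync uses $O(1/\epsilon_2)$ pieces.
2. No walk aborts, and its estimates of $\nabla\Phi$ have error at most $C_2\eta$.

*Proof.* Update (3) multiplies the error $Y^i-G$ by $1-\beta$ and adds a new term. By Lemma A.2 and $h^p=\epsilon_2$, the conditional mean of this term has norm at most $C\beta\epsilon_2$, and its conditional variance is at most $C\beta\epsilon_2^2$. The initial error has bias at most $C\epsilon_2$ and variance at most $C\epsilon_2^2$. So the accumulated conditional means have norm at most $C\epsilon_2$, and Lemma A.3 applies with $V_t\le C\epsilon_2^2$. After any given piece, $\|Y-G\|\le C\epsilon_2$ except with probability $2^{-\Gamma}$.

By Lemma A.1, the inner steps of a Sync reduce $\mathsf d$ geometrically until it is at most $C\epsilon_2$. Their total length is at most $C(\mathsf d_0+\epsilon_2\log^2(1/\epsilon))$, where $\mathsf d_0$ is the value before these steps. We have $\mathsf d_0\le C$ in the first Sync and $\mathsf d_0\le C(\epsilon_2+\|x'-x\|)$ in later ones. This proves the first statement.

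Now consider the local steps after one Sync. As long as the median of the local sums has error at most $\eta$, the estimate of $G$ has error at most $C\eta$. Lemma A.1 then gives $\mathsf d\le C\eta$ by induction. So the next step has length at most $C_1\eta$, and the estimate of $\nabla\Phi$ has error at most $C_2\eta$. This fixes $C_1$ and $C_2$.

Whatever its accuracy, a walk that has not aborted takes steps of length at most $C_1\eta\le r$. The sums that it uses contain at most $M-1<c_1/\lambda$ increments. Since $\delta\le r^q$, Lemma A.2 bounds their total conditional bias by $Cc_1\eta$ and their total conditional variance by $Cc_1\eta^2$. For small $c_1$, Lemma A.3 bounds the error of the median by $\eta$, except with probability $2^{-\Gamma}$.

A union bound over $O(\epsilon^{-4})$ events completes the proof. ∎

From now on we work on this event. Take

$$c_2\le\min\Big\{\frac1{2C_1},\frac1{8C_2},\frac1{2(L_\Phi+1)}\Big\}.$$

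The definition of $\bar s$ and $r\ge\epsilon^{1/p}$ give $\bar s\epsilon\le r$ and $D\le25$. Every walk therefore has $\epsilon_1\le\tau\le2r$, so $\epsilon_2\le\eta\le r/C_1$. Lemma A.7 will show that consecutive Sync points are $O(D)$ apart.

**Lemma A.5.** A walk never increases $\psi$ and has length at most $11\tau/\lambda$. A settled walk ends with $\|\nabla\psi\|\le\tau$. An exhausted walk decreases $\psi$ by at least $5\tau^2/\lambda$.

*Proof.* The gradient error is at most $C_2\eta\le\tau/8$, which gives the claim on settled walks. Each step decreases $\psi$ by at least $\frac34\eta\tau-\frac12(L_\Phi+1)\eta^2\ge\frac12\eta\tau$. The remaining claims follow from the step count. ∎

In the next lemma $\bar s\ge10$, so $p\ge2$ and $D\le25c_3^2\epsilon_1^{1/\bar p}$. Call $(a,b)$ a **witness** if $0<\|b-a\|\le D$ and

$$
\Phi(b)-\Phi(a)-\langle\nabla\Phi(a),b-a\rangle\le-\frac{\epsilon_1}{D}\|b-a\|^2 .
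$$

**Lemma A.6.** For small $c_3$, $\mathsf{Diff}(a,b)$ has error at most $\epsilon_1\|b-a\|$ whenever $\|b-a\|\le21D$. For a witness $(a,b)$,

$$\Phi(\mathsf{Escape}(a,b))\le\Phi(a)-29\epsilon_1D.$$

*Proof.* Let $t=\|b-a\|$. The error of Diff is at most $\epsilon_1t/8+Ct^{\bar p+1}\le\epsilon_1t$.

For a witness, put $\varphi(\tau)=\Phi(a+\tau(b-a)/t)$ and $\rho=10D$. In terms of divided differences, the witness condition reads $\varphi[0,0,t]\le-\epsilon_1/D$.

By the Hermite–Genocchi formula, a second divided difference is half an average of $\varphi''$. The averaging measure lies in the convex hull of the nodes, and its mean is the mean of the nodes. The triples $(0,0,t)$ and $(-\rho,0,t+\rho)$ have the same mean. On their hull, $\varphi''$ is within $CD^{\bar p-1}$ of an affine function. Hence, for small $c_3$,

$$
\varphi[-\rho,0,t+\rho]\le-\epsilon_1/D+CD^{\bar p-1}\le-\epsilon_1/(2D).
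$$

The chord joining the two endpoints has height

$$\varphi(0)+\rho(t+\rho)\,\varphi[-\rho,0,t+\rho]\le\varphi(0)-50\epsilon_1D$$

at $0$, so one endpoint is at least this low. Choosing by Diff loses at most $21\epsilon_1D$. ∎

**Lemma A.7.** For small $c_0$, each epoch either returns a point with $\|\nabla\Phi\|\le20\epsilon$ or decreases $\Phi$ by at least $\epsilon_1D$. It makes $O(\bar s\log(1/\epsilon))$ Syncs, along a path of length $O(D)$.

*Proof.* If the walk in Step 1 is exhausted, it decreases $\Phi$ by at least $5\bar s^2\epsilon^2/\lambda=\epsilon D/5$. If it settles, then $\|\nabla\Phi(x)\|\le\bar s\epsilon$. Its length is at most $D$. This covers $\bar s=1$, so assume that $\bar s\ge10$ and that the walk settles.

*Lengths.* When Step 2(a) produces $x_s$, its last threshold is below $2\epsilon_1$. Hence

$$
\|m_s-\nabla\Phi(x_s)\|\le2\epsilon_1,\qquad m_s=\lambda\Big(\frac{s-1}{s+2}w_{s+1}-w_s\Big).\tag{4}
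$$

On reaching index $s$, we have $\|w_i\|\le i\epsilon/\lambda$ for all $i>s$. By (4), or by Step 1 if $s=\bar s$,

$$
\|\nabla\psi_s(x_{s+1})\|\le\|\nabla\Phi(x_{s+1})\|+\lambda\|w_{s+1}\|\le(3s+5)\epsilon\le4s\epsilon .
$$

So every walk in Step 2(a) starts with $\|\nabla\psi_s\|\le2\tau$. The walks at index $s$ have total length at most $44s\epsilon/\lambda$, and these bounds sum to at most $D$. Each walk uses $O(1)$ Syncs. Diff and Escape add $O(\bar s)$ Syncs and $O(D)$ length. This proves the last sentence of the lemma.

*Energy.* By Lemma A.6, a pair that passes the test in Step 2(c) satisfies

$$
\Phi(x_j)\ge\Phi(x_i)+\langle m_i,x_j-x_i\rangle-5\epsilon_1\ell_{ij}.\tag{5}
$$

For $(i,j)=(s,s+1)$, this reads

$$
\Phi(x_{s+1})-\Phi(x_s)\ge\lambda\Big(\|w_s\|^2-\frac{s-1}{s+2}\langle w_{s+1},w_s\rangle\Big)-5\epsilon_1\|w_s\|.\tag{6}
$$

The bracket is at least $\frac12(\|w_s\|^2-\|w_{s+1}\|^2)$. So while the tests pass,

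$$E_s:=\Phi(x_s)+\tfrac\lambda2\|w_s\|^2\le\Phi(x_{\bar s+1})+5\epsilon_1D.$$

Every point $a$ visited in Step 2(a), including $x_s$, therefore satisfies

$$
\Phi(a)\le\psi_s(a)\le\psi_s(x_{s+1})\le E_{s+1}\le\Phi(x_{\bar s+1})+5\epsilon_1D.\tag{7}
$$

*Exit in Step 2(a) or 2(c).* For an exhausted walk from $a$ to $b$, put $t=\|b-a\|$. Then $0<t\le D$ and

$$
\Phi(b)-\Phi(a)-\langle\nabla\Phi(a),b-a\rangle\le-\frac{5\tau^2}\lambda+2\tau t-\frac\lambda2t^2\le-\frac\lambda4t^2\le-\frac{\epsilon_1}Dt^2.
$$

For a failed test, (4) and Lemma A.6 give

$$
\Phi(x_j)-\Phi(x_i)-\langle\nabla\Phi(x_i),x_j-x_i\rangle<-\epsilon_1\ell_{ij}\le-\frac{\epsilon_1}D\|x_j-x_i\|^2 .
$$

In both cases Escape receives a witness. By (7) and Lemma A.6, the epoch decreases $\Phi$ by at least $24\epsilon_1D$.

*Exit in Step 2(d), at index $t$.* Put

$$
\Phi_s=\Phi(x_s)-\Phi(x_t),\qquad W_s=\frac1{s(s+1)},\qquad V_s=W_{s-1}-W_s=\frac2{(s-1)s(s+1)} .
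$$

Summation by parts gives

$$
W_{\bar s}\Phi_{\bar s+1}=\sum_{s=t}^{\bar s}W_s(\Phi_{s+1}-\Phi_s)-\sum_{s=t+1}^{\bar s}V_s\Phi_s.\tag{8}
$$

Since $V_{s+1}/V_s=\frac{s-1}{s+2}$, equation (4) telescopes to $\sum_{i=s}^{\bar s}V_im_i=-\lambda V_sw_s$. Using $x_s-x_t=-\sum_{i=t}^{s-1}w_i$, we obtain

$$
\sum_{s=t+1}^{\bar s}V_s\langle m_s,x_s-x_t\rangle=\lambda\sum_{s=t}^{\bar s}V_{s+1}\langle w_{s+1},w_s\rangle .
$$

Apply (6) to the first sum in (8), and apply (5) with $(i,j)=(s,t)$ to the second. We have $\frac{s-1}{s+2}W_s+V_{s+1}=\frac1{s(s+2)}$. We also have $\|w_s\|\le44s\epsilon/\lambda$ and $\ell_{st}\le22s^2\epsilon/\lambda$. Therefore

$$
W_{\bar s}\Phi_{\bar s+1}\ge\lambda\sum_{s=t}^{\bar s}\Big(W_s\|w_s\|^2-\frac{\langle w_{s+1},w_s\rangle}{s(s+2)}\Big)-\frac{C\epsilon_1\epsilon\log\bar s}{\lambda}.
$$

Bound each inner product by the mean of the two squared norms. The coefficient of $\|w_t\|^2$ is then at least $\frac1{2t(t+1)}$. For $s>t$, the coefficient of $\|w_s\|^2$ is

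$$
-\frac3{2(s-1)s(s+1)(s+2)}\ge-\frac3{2s^4}.
$$

Now $\|w_t\|>t\epsilon/\lambda$, $\|w_s\|\le s\epsilon/\lambda$ for $s>t$, and $t\ge9$. Hence, for small $c_0$,

$$
W_{\bar s}\Phi_{\bar s+1}\ge\frac{\epsilon^2}\lambda\Big(\frac9{20}-\frac16-Cc_0\Big)\ge\frac{\epsilon^2}{8\lambda}.
$$

The decrease is at least $\bar s^2\epsilon^2/(8\lambda)=\epsilon D/200\ge\epsilon_1D$.

*Return in Step 3.* By (4), $\|\nabla\Phi(x_9)\|\le10\epsilon+9\epsilon+2\epsilon_1\le20\epsilon$. ∎

### A.2 Proof of Theorem 4.7

By Lemma A.7 there are $O(1/(\epsilon_1D))$ epochs. The number of Syncs is therefore

$$
\mathcal N=\tilde O\big(\lambda/(\bar s\epsilon^2)\big)=\tilde O(\mathcal R(\lambda,\epsilon)),
$$

because $\bar s=\tilde\Omega(\max\{1,\sqrt{\lambda\epsilon^{1/\bar p-1}}\})$. The Sync points form a path of length $O(1/\epsilon_1)$. By Lemma A.4 the server processes $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ pieces, so the limit $\epsilon^{-3}$ is never reached.

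Each piece costs $O(\Gamma h^{-(p+2k-1)})$ calls, and the initialization costs as much as $O(1/\beta)$ pieces. The server thus uses $\tilde O(\epsilon^{-2-(p+2k-1)/p})=\tilde O(\epsilon^{-1/\alpha})$ calls, in $\tilde O(\mathcal N)$ moves.

In a move with $J$ calls, the load $X$ of a device satisfies $\mathbb Ee^X\le e^{2J/N}$. So $X\le2J/N+\Gamma$ except with probability $e^{-\Gamma}$. A union bound shows that, with probability at least $0.95$, all moves together take $\tilde O(\epsilon^{-1/\alpha}/(NK)+\mathcal N)$ rounds.

The local steps after one Sync cost $O(\Gamma Mr^{-(p+2k-1)})=O(\Gamma r^{-2q})$ calls. Since $r^{-2q}\le K$, they take $O(\Gamma)$ rounds. Their total number of calls is $\tilde O(\lambda\epsilon^{-2}r^{-2q})$, which is $\tilde O(\epsilon^{-1/\alpha})$ because $r\ge\epsilon^{1/p}$.

Finally, if $\delta\le\epsilon_2^{q/p}=h^q$, Lemma A.2 also holds when device 1 answers the server's calls. The accuracy and the call count are then unchanged. ∎

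### A.3 Proof of Theorem 4.8

The notation of this subsection is independent of Algorithm 1. Put

$$
\lambda=r^{p-1},\quad D=\max\{\epsilon^{1/\bar p},\epsilon/\lambda\},\quad m=\big\lfloor\sqrt{\lambda D/\epsilon}\big\rfloor,\quad T=\lceil1/(\epsilon D)\rceil,\quad Q=m(T+1)-1 .
$$

Then $D\le r$, $1\le m\le T$, $\epsilon m^2/D\le\lambda$ and $mT\ge\mathcal R/2$.

**The chain.** Fix a smooth odd function $\chi$ with $\chi(t)=t$ on $[-3,3]$, $0\le\chi'\le1$, and $\chi'=0$ outside $[-4,4]$. Write $\chi_b(t)=b\chi(t/b)$. Let

$$
\Upsilon(t)=1000\int_1^t\chi_{b_*}(\tau)^2(\tau-1)\,d\tau\ \ge0,
$$

where $b_*=1$ for $p\le2$ and $b_*=1/D$ for $p\ge3$.

Call an index $j$ *heavy* if $m$ divides $j$. Give it mass $\kappa_j=1$ if it is heavy and $\kappa_j=1/m$ otherwise. For $\xi\in\mathbb R^Q$, set $\xi_0=D$, $\xi_{Q+1}=0$ and

$$
a_j=\frac{\xi_j}{D\sqrt{\kappa_j}},\qquad b_j=\frac{\chi_r(\xi_j)}{D\sqrt{\kappa_j}},
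$$

$$
F(\xi)=\epsilon D\Big[m\sum_{j=1}^Q(a_j^2-b_{j-1}b_j)+\sum_{i=1}^T\Upsilon(a_{im})\Big].
$$

Then $\partial_jF=\epsilon\,e_j/\sqrt{\kappa_j}$, where

$$
e_j=m\big(2a_j-\chi_r'(\xi_j)(b_{j-1}+b_{j+1})\big)+\mathbf 1_{j\text{ heavy}}\Upsilon'(a_j).
$$

**Lemma A.8.** We have $F(0)-\inf F\le C$ and $\langle\nabla F(\xi),\xi\rangle\ge-C$ for all $\xi$. If $B\ge100D/\epsilon$ and $\|\nabla F(\xi)+\xi/B\|\le\epsilon/4$, then $\xi_{mT}\ge0.9D$.

*Proof.* Since $|b_j|\le|a_j|$ and $a_0=1$, we have $F\ge-\epsilon Dm/2$. Also $F(0)=\epsilon DT\,\Upsilon(0)$. Since $t\Upsilon'(t)\ge-1000$,

$$\langle\nabla F,\xi\rangle=\epsilon D\sum_ja_je_j\ge-\epsilon D(m/2+1000T).$$

The first two claims follow from $m\le T$ and $\epsilon DT\le2$.

For the last claim, put $\tilde e_j=e_j+\frac{D}{B\epsilon}\kappa_ja_j$. The hypothesis says $\sum_j\tilde e_j^2/\kappa_j\le1/16$. For a heavy $J\in[1,Q]$, the indices with $|j-J|<m$ have total mass at most 3. By Cauchy–Schwarz,

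$$\sum_{|j-J|<m}|\tilde e_j|\le\sqrt3/4<0.44.$$

We use two further facts. Multiplying $\tilde e_j$ by $\operatorname{sign}a_j$ gives

$$
m(2|a_j|-|a_{j-1}|-|a_{j+1}|)+\mathbf 1_{j\text{ heavy}}\operatorname{sign}(a_j)\Upsilon'(a_j)\le|\tilde e_j|.\tag{9}
$$

Every sequence $(t_j)$ satisfies

$$
\sum_{|j-J|<m}(m-|j-J|)(2t_j-t_{j-1}-t_{j+1})=2t_J-t_{J-m}-t_{J+m}.\tag{10}
$$

Let $J$ maximize $|a_J|$ over heavy indices, and suppose $|a_J|>2$. Sum (9) with weights $1-|j-J|/m$ and use (10). This gives $\operatorname{sign}(a_J)\Upsilon'(a_J)\le0.44$, although the left side is at least $4000$. So $|a_J|\le2$ at all heavy indices.

Between consecutive heavy indices, apply the discrete maximum principle to (9). The Green's function of a path with $m$ edges is at most $m/4$, so $|a_j|\le2+0.44/4<3$. Thus $|\xi_j|<3r$ for all $j$, which means that $b_j=a_j$ and $\chi_r'(\xi_j)=1$.

Now sum the $\tilde e_j$ with the same weights. The terms $\frac D{B\epsilon}\kappa_ja_j$ contribute at most $0.09$. So every heavy $J\in[1,Q]$ satisfies

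$$
|2a_J-a_{J-m}-a_{J+m}+1000\,a_J^2(a_J-1)|\le0.53 .
$$

Hence $a_J^2|a_J-1|<0.009$, and each $a_J$ is within $0.1$ of $0$ or of $1$. At the first heavy $J$ with $|a_J|\le0.1$, the expression inside the absolute value would be at most $0.2-0.9+0.1=-0.6$. So no such $J$ exists, and $a_{mT}\ge0.9$. ∎

**The hidden part.** Fix a smooth $\omega$ with $\omega=1$ on $[0,\frac12]$ and $\omega=0$ on $[1,\infty)$. Define *link* $j$ and the remainder $A$ by

$$
H_j(\xi)=-\epsilon Dm\,b_{j-1}b_j\;\omega\Big(r^{-2}\sum_{i=j}^Q\xi_i^2\Big),\qquad A=F-\sum_{j=1}^QH_j .
$$

**Lemma A.9.**

1. Any sum $H$ of distinct links satisfies $\|\nabla^iH\|\le Cr^{p+1-i}$ for $0\le i\le p+2$.
2. $\|\nabla^iA\|\le C$ for $2\le i\le p+1$.
3. Suppose $\xi$ is supported on the first $j$ coordinates. Then so are $\nabla A(\xi)$ and all $\nabla H_i(\xi)$ with $i\ne j+1$, while $\nabla H_{j+1}(\xi)$ is supported on the first $j+1$.

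*Proof.* The coefficient of $\chi_r(\xi_{j-1})\chi_r(\xi_j)$ in $F$ has magnitude at most $\epsilon m^2/D\le\lambda$. For statement 1, rescale so that $r=1$ and these coefficients are at most 1. It suffices to bound the derivatives by a constant, since undoing the scaling multiplies them by $\lambda r^{2-i}=r^{p+1-i}$.

Fix $\xi$ and unit directions $w^1,\dots,w^i$. Let $j_0$ be the least $j$ with $\sum_{l\ge j}\xi_l^2\le1$. Links before $j_0$ vanish near $\xi$. All derivatives of the cutoff factors are bounded. The product $\chi(\xi_{j-1})\chi(\xi_j)$, and its derivative along any subset of the directions, is at most $C\gamma_{j-1}\gamma_j$ in magnitude, where $\gamma_l=|\chi(\xi_l)|+\sum_s|w^s_l|$. Since $\sum_{l\ge j_0-1}\gamma_l^2\le C$, Leibniz's rule and Cauchy–Schwarz prove statement 1.

Without the cutoff, each term of a derivative of order $i\ge2$ contains at least two coordinates of the directions. So the couplings in $F$ contribute at most $Cr^{p+1-i}$ to $\|\nabla^iF\|$. The squares contribute at most $2\lambda$. Since $|\Upsilon^{(i)}|\le Cb_*^{4-i}$ for $i\ge2$, the terms in $\Upsilon$ contribute at most $C\epsilon D^{1-i}b_*^{4-i}\le C\epsilon D^{-\bar p}\le C$. Together with statement 1, this proves statement 2.

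For statement 3, the separable terms have zero derivative at 0. A coupling with index $i\le j$ depends on a later coordinate only through its square. For $i>j$ the cutoff equals 1 near $\xi$, so the coupling is absent from $A$. For $i>j+1$ both factors $b_{i-1}$ and $b_i$ vanish at $\xi$. ∎

**The instance.** In cases (a) and (b), every device *owns* every link, and $H^{(n)}=\sum_jH_j$. In case (c), $\lceil N/2\rceil$ devices own the odd links and the others own the even links. There, $H^{(n)}$ is the sum of the owned links, multiplied by $N$ divided by the size of the group. This factor is at most 3. In all cases the $H^{(n)}$ average to $\sum_jH_j$.

Let $U\in\mathbb R^{d\times Q}$ have orthonormal columns $u_1,\dots,u_Q$. Take a large $B\ge100D/\epsilon$, independent of $d$, and put $\rho(x)=\chi_B(\|x\|)\,x/\|x\|$. This map is the identity for $\|x\|\le3B$, and it satisfies $\|\rho\|\le4B$ and $\|\nabla^i\rho\|\le CB^{1-i}$. Write $\xi=U^\top\rho(x)$ and let $c_*$ be a small constant. For $k=1$, define

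$$
f^{(n)}=c_*\Big[A(\xi)+H^{(n)}(\xi)+\frac{\|x\|^2}{2B}\Big].
$$

For $k=2$, take $y\in\mathbb R$ and define

$$
f^{(n)}=c_*\Big[A(\xi)+\frac{\|x\|^2}{2B}\Big]+y,\qquad g^{(n)}=\frac{y^2}2-c_*\chi_r(y)H^{(n)}(\xi).
$$

Lemma A.9 gives $\nabla A(0)=0$, so $\|\nabla A(\xi)\|\le CB$. The chain rule then shows that the first two statements of that lemma survive composition with $U^\top\rho$. In particular, the derivatives of $\chi_r(y)H^{(n)}(\xi)$ of order $i\le p+2$ are at most $Cr^{p+2-i}$. So Assumptions 4.1 and 4.2 hold for small $c_*$.

For both values of $k$, the term containing $H^{(n)}$ has gradient norm at most $Cc_*\theta$. This gives Assumption 4.5 in case (c). In the other cases the devices are identical.

For $k=2$, the number $c_*\sum_jH_j(\xi)$ lies in $[-3r,3r]$ and solves $\nabla_yg=0$, so it equals $y^*(x)$. For both values of $k$ we obtain

$$
\Phi(x)=c_*\big[F(\xi)+\|x\|^2/(2B)\big],
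$$

and Assumption 4.3 holds by Lemma A.8.

For $\|x\|\ge3B$, the bound $\langle\nabla F,\xi\rangle\ge-C$ shows that the radial derivative of $\Phi$ is at least $c_*(3-C/B)\ge c_*$. For $\|x\|<3B$, we have $U^\top\nabla\Phi=c_*(\nabla F(\xi)+\xi/B)$. Lemma A.8 therefore gives

$$
\xi_{mT}<0.9D\quad\Longrightarrow\quad\|\nabla\Phi(x)\|>c_*\epsilon/4.\tag{11}
$$

**The oracle.** Let $U_j$ be $U$ with all columns after the $j$-th set to zero. At a query of device $n$, let $\mathsf g_j$ be the exact gradients of its functions with $U_j$ in place of $U$. Thus $\mathsf g_Q$ is the true answer, and $\mathsf g_j$ depends on $U$ only through $U_j$.

Fix a tiny $\nu>0$. Let $j$ be the last index in $[1,Q]$ with $|\xi_j|>\nu$, or $0$ if there is none. Let $j^+=j+1$ if the device owns link $j+1$, and $j^+=j$ otherwise. We claim that

$$
\|\mathsf g_Q-\mathsf g_{j^+}\|\le C\nu\sqrt Q,\qquad\|\mathsf g_{j^+}-\mathsf g_j\|\le Cc_*\theta+C\nu\sqrt Q .
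$$

To see this, evaluate $\nabla A$, $H^{(n)}$ and $\nabla H^{(n)}$ at $U_j^\top\rho(x)$ in the chain-rule formula for each of the three vectors. Each vector changes by at most $C\nu\sqrt Q$. By Lemma A.9(3), the modified $\mathsf g_Q$ and $\mathsf g_{j^+}$ coincide. The modified $\mathsf g_j$ differs from them only in the term containing $H^{(n)}$. This proves the claim.

The oracle draws independent coins $\iota\sim\mathrm{Ber}(\theta^2)$ and $\iota'\sim\mathrm{Ber}(\nu)$, and returns

$$
\mathsf g_j+\frac{\iota}{\theta^2}(\mathsf g_{j^+}-\mathsf g_j)+\frac{\iota'}{\nu}(\mathsf g_Q-\mathsf g_{j^+}).
$$

This answer is unbiased. Its variance is at most $Cc_*^2+C\nu^2Q/\theta^2+C\nu Q$, which is at most $\sigma^2$ for small $c_*$ and $\nu$. We also take $\nu<0.9D$ and $NKR\,\nu\le0.01$.

**Progress.** Draw $U$ uniformly at random. We may assume that every device makes exactly $K$ calls per round. Give each device a counter $J$, initially 0. After a call with $\iota=1$, the counter increases by one if the device owns link $J+1$. At the end of a round, all counters are set to their maximum. The counters depend only on the coins.

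Consider an *ideal run* with the same seed and coins, in which the last term of the oracle is dropped and $j$ is computed from $U_J^\top\rho(x)$. Given the seed and the coins, induction shows that each query of the ideal run is a function of $U_J$, where $J$ is the current counter of its device. The same holds for the output, with the final counter.

Given $U_J$, each later column $u_i$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_J$. Chebyshev's inequality gives

$$
\mathbb P\big(|\langle u_i,\rho(x)\rangle|>\nu\big)\le\frac{16B^2}{\nu^2(d-Q)} .
$$

Choose $d$ so large that, with probability at least $0.99$, this event occurs for no query or output and no $i>J$. If in addition all $\iota'=0$, the real and ideal runs coincide.

It remains to bound the mean of the final counter.

- In case (a), the counter is at most the number of coins with $\iota=1$, so $\mathbb EJ\le NKR\theta^2$.
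- In case (b), each round adds at most the maximum of $N$ variables $X_n\sim\mathrm{Bin}(K,\theta^2)$. Its mean is at most $\log\sum_n\mathbb Ee^{X_n}\le\log N+2K\theta^2$.
- In case (c), no device owns two consecutive links, so $J\le R$.

In each case $\mathbb EJ\le\mathcal R/8\le mT/4$, so $J<mT$ with probability at least $3/4$. Hence, with probability at least $0.73$, the real output satisfies $|\xi_{mT}|\le\nu$. By (11), its gradient norm then exceeds $c_*\epsilon/4$. Some fixed $U$ has at least this failure probability. ∎

### A.4 Proof of Theorem 4.6

We use the identities $1/\alpha=1+1/p+2q/p$ and $\mathcal R(\epsilon^{1-1/p},\epsilon)=\epsilon^{-1-1/p}$. We also use that $\mathcal R$ is nondecreasing in $\lambda$ and that $\mathcal R(\lambda,\epsilon/t)\ge t\,\mathcal R(\lambda,\epsilon)$ for $t\ge1$.

Let $\epsilon_{\rm one}=\delta^{p/q}+(KR)^{-\alpha}$. Let $\epsilon_{\rm com}\le1$ be the smaller of the last two entries of the minimum, so that $\mathcal R(\Lambda,\epsilon_{\rm com})=R$.

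*Lower bound.* Theorem 4.8(a), with $\epsilon=(8NKR)^{-\alpha}$ and $r=\epsilon^{1/p}$, gives the first term. For the second term, put $t=16(2+\log N)$ and $\epsilon=\min\{\epsilon_{\rm one},\epsilon_{\rm com}\}/t$.

If $\epsilon\le\zeta^{p/q}$, take $r=\zeta^{1/q}$. Then $\theta=\zeta$ and $\mathcal R\ge tR$. Case (c) applies if $\zeta=\delta$, and case (b) applies if $\zeta=K^{-1/2}$.

If $\epsilon>\zeta^{p/q}$, then $t\epsilon\le\epsilon+(KR)^{-\alpha}$, so $KR\le(2/t)\epsilon^{-1/\alpha}$. Take $r=\epsilon^{1/p}$. Then $K\theta^2\ge1$, and

$$
R(2K\theta^2+\log N)\le\frac t{16}KR\,\theta^2\le\frac18\epsilon^{-1-1/p}=\frac{\mathcal R}8 .
$$

So case (b) applies.

*Upper bound.* Since $\|\nabla\Phi(0)\|\le\sqrt{2L_\Phi\Delta}$, we may assume that the target accuracy is below the constant in Theorem 4.7. The single-device part of that theorem achieves error $\tilde O(\epsilon_{\rm one})$.

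Suppose $\epsilon_{\rm com}>\zeta^{p/q}$. Then $\Lambda\le\epsilon_{\rm com}^{1-1/\bar p}$, so $R=\Lambda\epsilon_{\rm com}^{-2}$. It follows that

$$KR\ge\zeta^{-2}\Lambda\,\epsilon_{\rm com}^{-2}\ge\epsilon_{\rm com}^{-1/\alpha}.$$

Thus $\epsilon_{\rm one}\le2\epsilon_{\rm com}$, and one device suffices.

Otherwise $\epsilon_{\rm com}\le\zeta^{p/q}$, so $\epsilon_{\rm com}^{-1-1/p}\le R$. For $t\ge1$, put $\epsilon=t\big(\epsilon_{\rm com}+(NKR)^{-\alpha}\big)$ and $r=\max\{\zeta^{1/q},\epsilon^{1/p}\}$. Then

$$
\mathcal R(r^{p-1},\epsilon)=\max\{\mathcal R(\Lambda,\epsilon),\ \epsilon^{-1-1/p}\}\le\frac Rt,\qquad\frac{\epsilon^{-1/\alpha}}{NK}\le\frac Rt .
$$

Take $t$ to be a sufficiently large polylogarithmic function of $NKR$. By Theorem 4.7, Algorithm 1 then reaches accuracy $20\epsilon$ within $R$ rounds with probability at least $0.9$. ∎
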